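# A Lindeberg Theorem for a Class of Log-Concave Random Fields, with Mixed Limits on Irregular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs prior on a graph can be viewed as the law of independent variables conditioned to lie in a linear subspace. We prove a Lindeberg theorem for such laws, uniformly in the dimension and in the number of constraints: a linear statistic is nearly normal if its covariance with each variable is small compared with its standard deviation. The densities are assumed to be even and log-concave, to have a non-degenerate maximum, and to satisfy smoothness or growth conditions. Corners, as in the total variation prior, are allowed under a bounded-degree condition. For these acceptor functions we obtain Gaussian mixed limits for site values on connected graphs with diverging Green function. On irregular meshes of controlled growth, and for general linear filters on tori, all limit points of the whole configuration are Gaussian. Covariances are determined up to constant factors.

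*Key words and phrases:* mixed limit theorems, Markov random fields, Lindeberg condition, Poincaré inequality, Stein kernel.

## 1. Introduction

Let $(\mathcal S,\sigma)$ be a connected graph with $n$ sites and segments $\sigma$. An acceptor function $A$, a weight function $Q$ and a coupling parameter $\varepsilon$ define a prior on real configurations, with density proportional to

$$\prod_{(i,j)\in\sigma}A\Big(\frac{y_i-y_j}{\varepsilon}\Big)\prod_{i\in\mathcal S}Q(y_i).\tag{1.1}$$

A mixed limit theorem describes this law as $n\to\infty$ and $\varepsilon\to0$ together. Chow and Grenander (1985) found a normal marginal limit on the linear chain. Grenander and Sethuraman (1994) found the limit of the whole configuration on lattices when $A$ is Gaussian. They reported that the earlier result had resisted extension to other graphs, and suggested that the form of $A$ should not matter.

Much has since been proved on lattices. For uniformly convex $-\log A$ see Naddaf and Spencer (1997), Giacomin *et al.* (2001), Miller (2011) and Conlon and Spencer (2014). Armstrong and Wu (2023) treat the continuous solid-on-solid model, and Thoma (2023) treats second-order couplings. Biskup and Spohn (2011) and Buchholz *et al.* (2026) treat classes of non-convex potentials, and OpenAI (2026) the rectangular window on the triangular lattice. These arguments depend on the structure of the lattice. The graphs of pattern theory need have no such structure.

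We shall dispense with the graph altogether. Collect the arguments of all the factors in (1.1) into one vector $Z=(Z_e)$. It ranges over a linear subspace $H$, on which its density is proportional to

$$\exp\Big\{-\sum_e V_e(z_e)\Big\}.\tag{1.2}$$

Higher-order differences and other linear filters merely change $H$. Under the conditions of Section 2, our main result, Theorem 2, states that a linear statistic $X$ is close to normal in total variation whenever

$$\delta(X)=\max_e\frac{|\operatorname{Cov}(X,Z_e)|}{\operatorname{sd}(X)}\tag{1.3}$$

is small. For smooth potentials nothing is assumed about $H$. For a weighted sum of independent copies of a non-normal variable, $\delta(X)\to0$ is the classical necessary and sufficient condition. Klartag (2007) showed that *most* linear statistics of a high-dimensional isotropic log-concave vector are nearly normal. Condition (1.3) applies to a *given* statistic, which is what a limit theorem for a random field requires.

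The potentials must be even and convex, and bounded below by a parabola near the origin. The results cover $\log\cosh t$, $t^2+t^4$ and, for bounded degrees, Huber's function and $|t|^p$ with $1\le p\le2$. They do not cover the rectangular window.

The proof uses the representation of Helffer and Sjöstrand (1994), and Stein's method in the manner of Chatterjee (2009) and Courtade *et al.* (2019). The new step is Lemma 3. It is modelled on the estimate of Meyers (1963), which needs the projection onto $H$ to be bounded on $\ell^p$ for some $p>2$. No such bound holds uniformly in $H$. We instead hold the mean of a certain vector field fixed and measure its Jacobian in a Schatten norm, for which every orthogonal projection is a contraction.

## 2. Comparison with Gaussian Random Fields

Let $I$ be a finite set and $H\ne\{0\}$ a subspace of $\mathbb R^I$. Write $P$ for the orthogonal projection onto $H$, $b_e$ for the coordinate vectors and $|\cdot|$ for the Euclidean norm. Let $V_e:\mathbb R\to\mathbb R$ be even and convex, with $V_e(0)=0$ and right derivative $V_e'$. Put $W(z)=\sum V_e(z_e)$, and let $Z$ have density proportional to $e^{-W}$ on $H$.

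Fix $K\ge1$. We call $Z$ *admissible* if

$$V_e'(t)\ge \min(t,1)/K\qquad(t>0,\ e\in I),\tag{2.1}$$

and each $e$ satisfies at least one of the following conditions:

(a) $V_e\in C^3$ and $V_e''+|V_e'''|\le K$;

(b) $V_e'(t+1)-V_e'(t)\le K$ for all $t$, and $P_{ee}\ge1/K$;

(c) $V_e\in C^3$, $V_e''+|V_e'''|\le K(1+V_e)^{1-1/K}$, and $V_f(t)-t^2/(2K)$ is convex for every $f\in I$.

Throughout, $c$ and $C$ are positive constants depending only on $K$.

In proofs we may assume that each $V_e$ is smooth, that $\inf V_e''>0$, and that all derivatives of order at least two are bounded, provided our estimates do not depend on these extra bounds. To see this, first replace $V_e''(t)$ by $V_e''(\min(|t|,j))$ in case (c). Then, in all cases, convolve with a sufficiently narrow smooth even unimodal kernel, subtract the value at zero and add $t^2/j$. Admissibility is preserved, with a constant depending only on $K$. As $j\to\infty$ the laws converge in total variation and with all moments, by (2.1) and dominated convergence.

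Let $D$ be the gradient on $H$, and set $N(g)=Eg^2+E|Dg|^2$. Let $L=-\Delta_H+\langle DW,D\,\cdot\,\rangle$ be the non-negative operator of the form $E|Dg|^2$. Let $\mathcal H$ be the Hilbert space of fields $v:H\to H$ with norm $\|v\|^2=\sum_eN(v_e)$, and put

$$\mathcal E(v,w)=\sum_eE\big[\langle Dv_e,Dw_e\rangle+V_e''(Z_e)v_ew_e\big].$$

For a smooth Lipschitz function $F$, call $u=DL^{-1}(F-EF)$ its *response field*. Integration by parts and the identity $DL=LD+(D^2W)D$ give the Helffer–Sjöstrand formulas: $u\in\mathcal H$ and

$$\operatorname{Cov}(F,G)=E\langle u,DG\rangle,\qquad \mathcal E(u,w)=E\langle DF,w\rangle\tag{2.2}$$

whenever $N(G)<\infty$ and $w\in\mathcal H$. In particular $\operatorname{Var}F=E\langle u,DF\rangle=\mathcal E(u,u)$.

We also use a standard fact; see Bakry *et al.* (2014, Chap. 5). If $D^2W\ge1/\kappa$, then $\operatorname{Ent}(g^2)\le2\kappa E|Dg|^2$. The entropy inequality then gives

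$$E[\psi g^2]\le2\kappa E|Dg|^2+Eg^2\log Ee^{\psi}.\tag{2.3}$$

LEMMA 1. *Let $Z$ have density proportional to $e^{-|z|^2/2}\prod_e1\{|z_e|\le\ell_e\}$ on a subspace of $\mathbb R^I$, where $0<\ell_e\le\infty$. For smooth Lipschitz $F$ on $\mathbb R^I$,*

$$\operatorname{Var}F\le8\sum_eE\frac{(\partial_eF)^2}{1+Z_e^2}.$$

*Proof.* Approximate the indicators, so that the law is (1.2) with smooth even potentials satisfying $V_e''\ge1$. By Herbst's argument $Ee^{tZ_e}\le e^{t^2/2}$, and hence $Ee^{Z_e^2/4}\le\sqrt2$. Thus (2.3) yields $E[(1+Z_e^2)g^2]\le8N(g)$. For the response field $u$ of $F$,

$$\sum_eE[u_e\,\partial_eF]=\operatorname{Var}F=\mathcal E(u,u)\ge\sum_eN(u_e)\ge\frac18\sum_eE[(1+Z_e^2)u_e^2].$$

Apply the Cauchy–Schwarz inequality to the left side. ∎

LEMMA 2. *Let $Z$ be admissible, with potentials smoothed as above. Then*

$$E[V_e''(Z_e)g^2]\le CN(g).\tag{2.4}$$

*For $0<\eta\le1$ there are $C^1$ functions $a_e\ge0$ with $a_e+|a_e'|\le C\eta^{-C}$ and*

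$$\big|E[(V_e''-a_e)(Z_e)g^2]\big|\le C\eta N(g).\tag{2.5}$$

*Proof.* It suffices to consider smooth, compactly supported $g$. In case (a) take $a_e=V_e''$.

In case (c), either $Z_e=0$ identically or $Z_e$ has density $e^{-V_e}\rho$ with $\rho$ even and log-concave. In the latter case

$$Ee^{V_e(Z_e)/2}=\int e^{-V_e(t)/2}\rho(t)\,dt\le\int e^{-V_e(t/2)}\rho(t/2)\,dt=2.$$

By (2.3), $E[V_e(Z_e)g^2]\le CN(g)$, which gives (2.4). Take $a_e=V_e''\,\chi(\eta^KV_e)$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $0\le V_e''-a_e\le K\eta(1+V_e)$, which gives (2.5). On the support of $a_e$, both $|t|$ and the first three derivatives of $V_e$ are bounded by $C\eta^{-C}$.

For case (b), let $\beta<\infty$ be the least constant for which (2.4) holds for all indices in $I$. Put $\xi=Pb_e/P_{ee}$, so that $\xi\in H$, $\xi_e=1$ and $|\xi|^2\le K$. We use the identity $E\,\partial_\xi F=E[F\,\partial_\xi W]$ twice. With $F=g^2\partial_\xi W$ it gives

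$$E[g^2(\partial_\xi W)^2]\le2E[g^2\partial_\xi^2W]+4E(\partial_\xi g)^2\le(2\beta+4)KN(g).$$

With $F=\psi(z_e)g^2$ it then gives

$$|E[\psi'(Z_e)g^2]|\le C\sqrt{1+\beta}\,\big(E[\psi(Z_e)^2g^2]\,N(g)\big)^{1/2}.\tag{2.6}$$

Suppose that $w\ge0$ is continuous and $\int_t^{t+1}w\le M$ for all $t$. The function $\psi(t)=-\int_0^1(1-s)w(t+s)\,ds$ satisfies $|\psi|\le M$ and $\psi'(t)=w(t)-\int_t^{t+1}w$. Hence

$$E[w(Z_e)g^2]\le CM\sqrt{1+\beta}\,N(g).\tag{2.7}$$

Take $w=V_e''$ and combine this with cases (a) and (c). We obtain $\beta\le C\sqrt{1+\beta}$, so $\beta\le C$. This proves (2.4).

Finally let $\rho_h$ be a standard mollifier on $[-h,h]$, with $h=\eta^2$. Put $a_e=V_e''*\rho_h$ and $\psi=V_e'-V_e'*\rho_h$. Then $a_e+|a_e'|\le Ch^{-2}$. Also $|\psi(t)|\le V_e'(t+h)-V_e'(t-h)\le2K$, so that $\int_t^{t+1}\psi^2\le Ch$. Apply (2.7) to $w=\psi^2$ and insert the result in (2.6) to obtain (2.5). ∎

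THEOREM 1. *If $Z$ is admissible, then*

$$\operatorname{Var}F\le CE|DF|^2\qquad\text{whenever }N(F)<\infty,\tag{2.8}$$

$$c|\theta|^2\le\operatorname{Var}\langle\theta,Z\rangle\le C|\theta|^2\qquad(\theta\in H).\tag{2.9}$$

*Inequality (2.8) requires only (2.1).*

*Proof.* By density we may take $F$ smooth and Lipschitz. Extend it to $\mathbb R^I$ as $F\circ P$, so that $\sum(\partial_eF)^2=|DF|^2$ on $H$.

Put $b(t)=\sqrt{1+t^2}$. By (2.1), $e^{-V_e+b/K}$ is even and non-increasing on $(0,\infty)$. It is therefore a mixture of indicators $1\{|t|\le\ell\}$. Moreover

$$\sqrt{2\pi}\,Ke^{-b/K}=\int_0^\infty r^{-1/2}\exp\Big\{-\frac{b^2}{2r}-\frac r{2K^2}\Big\}\,dr.$$

Introduce the corresponding mixing variables $(\ell_e,r_e)$ jointly with $Z$. Given all of them, the vector $(Z_e/\sqrt{r_e})$ has a law of the kind in Lemma 1. Given $Z$, the density of $r_e$ is proportional to the last integrand with $b=b(Z_e)$. Differentiation in $K$ shows that

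$$E[r_e\mid Z]=Kb+K^2,\qquad E[r_e^2\mid Z]=K^2b^2+3K^3b+3K^4.$$

If $F$ is odd, its conditional mean given the mixing variables is zero. Lemma 1 then gives

$$EF^2\le8\sum_eE\Big[\frac{r_e^2}{r_e+Z_e^2}(\partial_eF)^2\Big]\le8\sum_eE\Big[\frac{r_e^2+r_e}{1+Z_e^2}(\partial_eF)^2\Big]\le72K^4E|DF|^2.$$

If $F$ is even, its response field $u$ is odd. The case just proved gives

$$E|u|^2\le C\,\mathcal E(u,u)=C\operatorname{Var}F.$$

Since $\operatorname{Var}F=E\langle u,DF\rangle$, inequality (2.8) follows for even $F$. The odd and even parts of a function are orthogonal for both sides of (2.8), so it holds in general.

The upper bound in (2.9) is a special case. For the lower bound, let $u$ be the response field of $\langle\theta,Z\rangle$ and regard $\theta$ as a constant field. By (2.2) and (2.4),

$$|\theta|^4=\mathcal E(u,\theta)^2\le\mathcal E(u,u)\,\mathcal E(\theta,\theta)\le C|\theta|^2\operatorname{Var}\langle\theta,Z\rangle.\qquad∎$$

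## 3. Convergence of Linear Statistics

We write $\omega$ for a function of the form

$$\omega(\delta)=C\exp\Big\{-c\sqrt{\log^+(1/\delta)}\Big\}.$$

If every index satisfies (a), all the statements below hold with $\omega(\delta)=C\delta^c$.

THEOREM 2. *Let $Z$ be admissible and let $X=\langle\theta,Z\rangle$, where $0\ne\theta\in H$. With $\delta(X)$ as in (1.3),*

$$d_{TV}\big(X/\operatorname{sd}(X),\ \mathcal N(0,1)\big)\le\omega(\delta(X)).$$

We first show that the response field has a small Jacobian. Here $Dv$ is the linear map from $H$ to $\mathbb R^I$ with rows $Dv_e$.

LEMMA 3. *Let $Z$ be admissible, with smoothed potentials. Suppose that $X=\langle\theta,Z\rangle$ satisfies $\operatorname{Var}X\le1$ and $|\operatorname{Cov}(X,Z_e)|\le\delta$ for all $e$. Then its response field satisfies*

$$\big(E\|Du\|_{\rm op}^2\big)^{1/2}\le\omega(\delta).$$

*Proof.* Since $E\|Du\|_{\rm op}^2\le\mathcal E(u,u)\le1$, we may assume that $\delta$ is small. Put $m=Eu$. By (2.2), $m_e=\operatorname{Cov}(X,Z_e)$. Theorem 1 gives

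$$|m|\le C,\qquad\|m\|_{\ell^4}\le C\delta^{1/2},\qquad\|u\|\le C.$$

Let $\mathcal H_0$ consist of the fields in $\mathcal H$ with mean zero. By (2.2), $\mathcal E(u,w)=0$ for all $w\in\mathcal H_0$. We shall reconstruct $u$ from this equation and its mean $m$, with no further reference to $\theta$.

*Step 1: smoothing the coefficients.* Fix $\eta\in(0,1]$. Define $\mathcal E_a$ like $\mathcal E$, but with the functions $a_e$ of Lemma 2 in place of $V_e''$. The law of $Z$ is not changed. By Lemma 2, polarization and (2.8),

$$|(\mathcal E-\mathcal E_a)(v,w)|\le C\eta\|v\|\|w\|\qquad(v,w\in\mathcal H),$$

$$c\|w\|^2\le\mathcal E_a(w,w)\le C\|w\|^2\qquad(w\in\mathcal H_0),\tag{3.1}$$

with constants independent of $\eta$. Let $u^a$ be the unique element of $m+\mathcal H_0$ with $\mathcal E_a(u^a,w)=0$ for all $w\in\mathcal H_0$. For $w=u-u^a$ we have $\mathcal E_a(w,w)=(\mathcal E_a-\mathcal E)(u,w)$. Therefore

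$$\|u-u^a\|\le C\eta.\tag{3.2}$$

*Step 2: iteration.* For $v\in\mathcal H$, let $Tv\in\mathcal H_0$ represent the functional $\mathcal E_a(v,\cdot)$ on $\mathcal H_0$. Let $R=(1+L)^{-1}$ act on each component, and write $(av)_e=a_e(z_e)v_e$. For an $H$-valued field $f$, the inner product of $Rf$ and $w$ in $\mathcal H$ is $E\langle f,w\rangle$. It follows that

$$Tv=v-Rv+RP(av)-\text{(a constant vector)}.\tag{3.3}$$

By (3.1), the restriction of $T$ to $\mathcal H_0$ is self-adjoint with spectrum in $[c,C]$. Also $Tu^a=0$. For a suitable $\kappa=\kappa(K)>0$, the fields

$$v^0=m,\qquad v^{k+1}=v^k-\kappa Tv^k$$

therefore satisfy

$$Ev^k=m,\qquad\|v^k-u^a\|\le Ce^{-ck}.\tag{3.4}$$

*Step 3: Schatten norms.* For a matrix $M$ let $\|M\|_4^4=\operatorname{tr}(MM^*)^2$. This norm dominates the operator norm, and it does not increase when $M$ is multiplied on either side by a contraction. For a field $v:H\to\mathbb R^I$ of class $C_b^1$ put

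$$[v]=\big(E\|Dv\|_4^4\big)^{1/4}.$$

Clearly $[Pv]\le[v]$.

Next, let $Z_t^z$ be the diffusion with generator $-L$ started at $z$. Then

$$Rv(z)=\int_0^\infty e^{-t}\,Ev(Z_t^z)\,dt.$$

The Jacobian $J_t$ of $z\mapsto Z^z_t$ solves $\dot J_t=-D^2W(Z_t^z)J_t$. It is a contraction because $W$ is convex. Thus $R$ preserves $C_b^1$, and

$$\|DRv(z)\|_4\le\int_0^\infty e^{-t}\,E\|Dv(Z_t^z)\|_4\,dt.$$

Jensen's inequality and stationarity give $[Rv]\le[v]$.

Finally, $D(av)$ is the sum of $\operatorname{diag}(a_e)Dv$ and the restriction of $\operatorname{diag}(a_e'v_e)$ to $H$. Hence

$$[av]\le C\eta^{-C}\Big\{[v]+\Big(\sum_eEv_e^4\Big)^{1/4}\Big\}.$$

If $Eg=0$, then applying (2.8) to $g$ and to $g^2$ gives $Eg^4\le CE|Dg|^4$. The numbers $|Dv_e|^2$ are the diagonal entries of $Dv(Dv)^*$, so $\sum_e|Dv_e|^4\le\|Dv\|_4^4$. It follows that

$$\Big(\sum_eEv_e^4\Big)^{1/4}\le\|Ev\|_{\ell^4}+C[v].$$

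All the $v^k$ belong to $C_b^1$ and have the same mean $m$. Inserting these bounds in (3.3), we find

$$[v^{k+1}]\le C\eta^{-C}\big([v^k]+\delta^{1/2}\big).$$

Since $[v^0]=0$, this gives $[v^k]\le(C\eta^{-C})^k\delta^{1/2}$.

*Step 4: choice of parameters.* The last bound, (3.2) and (3.4) show that

$$\big(E\|Du\|_{\rm op}^2\big)^{1/2}\le\|u-v^k\|+[v^k]\le C\eta+Ce^{-ck}+(C\eta^{-C})^k\delta^{1/2}.$$

Take $\eta=e^{-k}$, and let $k$ be the integer part of a small multiple of $\sqrt{\log(1/\delta)}$. The last term is then at most $\delta^{1/4}$. If every index satisfies (a), then $a_e=V_e''$ and $\eta$ disappears from the estimate. In that case take $k$ to be the integer part of a small multiple of $\log(1/\delta)$. ∎

*Proof of Theorem 2.* Normalize so that $\operatorname{Var}X=1$. By (2.8) and Lemma 3,

$$\operatorname{sd}\langle u,\vartheta\rangle\le|\vartheta|\,\omega(\delta)\qquad(\vartheta\in H),\tag{3.5}$$

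where $\delta=\delta(X)$. Put $\tau=\langle u,\theta\rangle$. By (2.2), $E\tau=1$ and $E[Xg(X)]=E[\tau g'(X)]$ for Lipschitz $g$. Stein's method bounds the total variation distance of any such $X$ from $\mathcal N(0,1)$ by $2E|\tau-1|$; see Chatterjee (2009). Since $|\theta|\le C$ by (2.9), the theorem follows from (3.5). ∎

When $\delta(X)$ is not small, the departure from normality is due to a bounded number of coordinates, just as for independent summands.

THEOREM 3. *Let $Z$ be admissible, let $X$ be a linear statistic of variance one, and let $0<\delta<1$. There is a linear combination $X'$ of at most $C\delta^{-2}$ of the $Z_e$ such that $v=1-\operatorname{Var}X'\ge0$ and*

$$\big|Ee^{itX}-e^{-vt^2/2}\,Ee^{itX'}\big|\le t^2\omega(\delta)\qquad(t\in\mathbb R).$$

*Proof.* Regress $X$ linearly on a growing set of coordinates, adding $Z_e$ whenever its covariance with the current residual exceeds $\delta$ in absolute value. Since $\operatorname{Var}Z_e\le C$, each step lowers the residual variance by at least $c\delta^2$. We stop after at most $C\delta^{-2}$ steps with $X=X'+X''$. The residual $X''$ has variance $v$, is uncorrelated with $X'$, and satisfies the hypotheses of Lemma 3.

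Write $X'=\langle\vartheta,Z\rangle$ and $X''=\langle\theta,Z\rangle$ with $\vartheta,\theta\in H$. Both vectors have norm at most $C$. Let $u$ be the response field of $X''$, and put $\varphi(s)=Ee^{it(X'+sX'')}$. By (2.2) and (3.5), for $0\le s\le1$,

$$\varphi'(s)=-t^2E\big[\langle u,\vartheta+s\theta\rangle e^{it(X'+sX'')}\big]=-t^2sv\,\varphi(s)+O(t^2\omega(\delta)).$$

Solving this equation on $[0,1]$ proves the assertion. ∎

Now consider a sequence of admissible fields with the same $K$, and let $\Gamma$ denote the covariance operator of $Z$ on $H$. Call a sequence of vectors *diffuse* if its $\ell^2$ norms are bounded and its $\ell^\infty$ norms tend to zero. Call a sequence of statistics *asymptotically normal* if the variances are bounded and, along any subsequence on which they converge to $v\ge0$, the laws converge to $\mathcal N(0,v)$.

By Theorems 1 and 2, $\langle\theta,Z\rangle$ is asymptotically normal if $\Gamma\theta$ is diffuse. Such sequences form a linear space, so finitely many of these statistics are jointly asymptotically normal. The next result gives a criterion that does not involve the potentials.

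COROLLARY 1. *For a sequence of admissible fields, suppose that $P$ maps diffuse sequences to diffuse sequences. Then $\Gamma Pf$ is diffuse, and $\langle f,Z\rangle$ is asymptotically normal, for every diffuse sequence $f\in\mathbb R^I$.*

*Proof.* We may smooth the potentials so finely that the change in $\Gamma$ tends to zero. Let $m\in H$ be diffuse, and let $u$ be the response field of $\langle\Gamma^{-1}m,Z\rangle$. Testing (2.2) against constant fields gives

$$\Gamma^{-1}m=Pj,\qquad j_e=E[V_e''(Z_e)u_e].$$

By (2.4) and (2.8),

$$j_e^2\le CN(u_e)\le C\big(m_e^2+E\|Du\|_{\rm op}^2\big).$$

The first inequality shows that $|j|$ is bounded. The second, with Lemma 3, shows that $\max|j_e|\to0$. Thus $\Gamma^{-1}$ preserves diffuse sequences in $H$, and so does every fixed polynomial in $\Gamma^{-1}$. By (2.9), such polynomials approximate $\Gamma$ in operator norm, uniformly along the sequence. Hence $\Gamma$ preserves diffuse sequences. Apply this to $Pf$. ∎

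## 4. Random Fields on General Graphs

Let $Y$ have the law (1.1), where $0<\varepsilon\le1$. Take $I=\sigma\cup\mathcal S$ and $Z=BY$, where

$$(By)_{(i,j)}=(y_i-y_j)/\varepsilon,\qquad(By)_i=y_i.$$

Let $\Delta$ be the non-negative graph Laplacian. Put $G=(\Delta+\varepsilon^2)^{-1}$ and

$$\mathcal D(y)=\varepsilon^2|By|^2=\sum_\sigma(y_i-y_j)^2+\varepsilon^2\sum_{\mathcal S}y_i^2.$$

For a segment $e=(i,j)$, projecting $b_e$ onto $B1_i$ gives $P_{ee}\ge1/(1+\deg i)$.

Suppose that $-\log A$ and $-\log Q$ are even and convex, vanish at zero and satisfy (2.1). Then $Z$ is admissible, uniformly in the graph and in $\varepsilon$, in each of these cases:

- Both functions satisfy (a).
- The degrees are bounded, $-\log Q$ satisfies (a), and $-\log A$ satisfies the first inequality of (b).
- Both functions are uniformly convex and satisfy the inequality of (c).

We assume admissibility, with a fixed $K$, throughout this section. Since $\langle f,Y\rangle=\langle B(B^*B)^{-1}f,Z\rangle$, Theorem 1 gives

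$$c\,\varepsilon^2\langle f,Gf\rangle\le\operatorname{Var}\langle f,Y\rangle\le C\varepsilon^2\langle f,Gf\rangle.\tag{4.1}$$

THEOREM 4. *For an admissible prior (1.1) on a connected graph, and any site $x$,*

$$d_{TV}\big(Y_x/\operatorname{sd}(Y_x),\ \mathcal N(0,1)\big)\le\omega\big(G(x,x)^{-1}+\varepsilon+n^{-1}\big).$$

*In particular the standardized $Y_x$ has a normal limit whenever $n\to\infty$, $\varepsilon\to0$ and $G(x,x)\to\infty$. The last condition is automatic if the graphs are subgraphs, containing a fixed site $x$, of one locally finite recurrent graph.*

*Proof.* Adjoin a site $o$ with $Y_o=0$, and regard the weights as couplings to $o$. For any $j$, the density of $(Y_i-Y_j)_{i\ne j}$ is a product of log-concave functions of single variables and of differences. It is multivariate totally positive of order two, so these variables have non-negative covariances (Karlin and Rinott, 1980).

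Equivalently, $\rho(i,j)=\operatorname{Var}(Y_i-Y_j)$ satisfies the triangle inequality. Therefore

$$|\operatorname{Cov}(Y_x,Y_i-Y_j)|=\tfrac12|\rho(x,j)+\rho(o,i)-\rho(x,i)-\rho(o,j)|\le\min\{\rho(i,j),\rho(x,o)\}.$$

On a segment, $\rho(i,j)\le C\varepsilon^2$. Using the first bound for segments and the second for weights, we get

$$\delta(Y_x)\le C\varepsilon/\operatorname{sd}(Y_x)+\operatorname{sd}(Y_x).\tag{4.2}$$

Now $G(x,x)=\sup_y y_x^2/\mathcal D(y)$. A connected set of $k$ sites containing $x$ has a site with $y_i^2\le|y|^2/k$. Joining it to $x$ by a path gives

$$y_x^2\le2|y|^2/k+2k\sum_\sigma(y_i-y_j)^2.$$

With $k=\min(n,\lceil1/\varepsilon\rceil)$ we find

$$\varepsilon^2G(x,x)\le4(\varepsilon+n^{-1}).\tag{4.3}$$

The bound follows from (4.1)–(4.3) and Theorem 2.

A recurrent graph carries finitely supported functions with $y_x=1$ and arbitrarily small $\sum(y_i-y_j)^2$. Restricting them to the subgraphs shows that $G(x,x)\to\infty$ as $\varepsilon\to0$. ∎

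We turn to the whole configuration.

THEOREM 5. *Consider admissible priors (1.1) with $n\to\infty$ and $\varepsilon\to0$. Suppose that, for a fixed integer $d\ge2$, every ball of radius $r\ge1$ in the graphs has at most $Kr^d$ sites. If $d\ge3$, suppose also that*

$$\|y\|_{\ell^p}^2\le K\mathcal D(y)\quad\text{for all }y,\qquad p=2d/(d-2).\tag{4.4}$$

*Then $\langle f,Y\rangle$ is asymptotically normal for every diffuse sequence $f\in\mathbb R^{\mathcal S}$. If the sites are placed at points $t_i\in\mathbb R^d$, the random Schwartz distributions*

$$X_n(\phi)=n^{-1/2}\sum_iY_i\,\phi(t_i)$$

*are tight, and all their limits in law are Gaussian.*

*Proof.* We verify the hypothesis of Corollary 1, allowing constants to depend on $d$. Since $(Pv)_e=\langle Pb_e,v\rangle$, it suffices to prove the following. For each $\eta>0$ there is an $M$ such that, eventually, every $Pb_e$ has norm at most $\eta$ outside some set of $M$ coordinates.

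If $e$ is a site $x$, then $|Pb_e|^2=\varepsilon^2G(x,x)$. This tends to zero uniformly by (4.3).

If $e=(i,j)$, then $Pb_e=\varepsilon BU$ with $U=G(1_i-1_j)$. We have $U_i-U_j=\mathcal D(U)=P_{ee}\le1$ and $\sum U_x=0$. The maximum principle therefore gives $|U|\le1$. If $\chi_i=\chi_j=0$, testing the equation for $U$ against $\chi^2U$ gives

$$\mathcal D(\chi U)=\sum_{(x,x')\in\sigma}U_xU_{x'}(\chi_x-\chi_{x'})^2.\tag{4.5}$$

The vectors $Pb_e$ and $\varepsilon B(\chi U)$ agree at all coordinates that involve only sites where $\chi=1$. The degrees are bounded by the volume assumption. It is thus enough to make (4.5) small with $\chi=1$ outside a ball of bounded radius.

For $d=2$ take

$$\chi_x=\min\{1,\ \log^+\operatorname{dist}(x,i)/\log r\}.$$

Summing over dyadic annuli bounds (4.5) by $C/\log r$.

For $d\ge3$ consider the disjoint annuli $4^k\le\operatorname{dist}(x,i)\le2\cdot4^k$, $1\le k\le r$. By (4.4), $\sum|U_x|^p\le C/r$ on one of them. Let $\chi$ increase linearly from $0$ to $1$ across that annulus. Hölder's inequality bounds (4.5) by

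$$C4^{-2k}(4^{kd})^{2/d}r^{-2/p}=Cr^{-2/p}.$$

In both cases we finish by taking $r$ large.

Corollary 1 now applies to $f$, extended by zero on $\sigma$. The vectors $(n^{-1/2}\phi(t_i))$ are diffuse, and $\operatorname{Var}X_n(\phi)\le C\sup|\phi|^2$ by (4.1). The characteristic functionals are thus equicontinuous on the nuclear Schwartz space, which gives tightness. ∎

On a torus the couplings can be arbitrary linear filters. Let $\mathcal S=\mathbb Z_l^d$ and $n=l^d$. Let $B_0$ be the identity, and let $B_1,\dots,B_J$ be real convolution operators, which may depend on $l$. Give $Y$ a density proportional to

$$\prod_{j=0}^J\prod_{x\in\mathcal S}A_j\big((B_jy)_x\big).$$

Put $\widehat Y(k)=n^{-1/2}\sum_xY_xe^{-2\pi i\langle k,x\rangle/l}$. Let $\lambda(k)=\sum_j|\widehat B_j(k)|^2$, where $\widehat B_j$ is the Fourier multiplier of $B_j$.

THEOREM 6. *Suppose that $Z=(B_jY)_{0\le j\le J}$ is admissible. Then*

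$$c\le\lambda(k)\,E|\widehat Y(k)|^2\le C.$$

*Every non-zero real linear statistic involving at most $r$ frequencies is, after standardization, within $\omega(r/n)$ of $\mathcal N(0,1)$ in total variation.*

*If $l\to\infty$ and $\lambda(k)\to\beta_k\in[1,\infty]$ for each $k\in\mathbb Z^d$, then the distributions $X_n$, with $t_x=x/l$, are tight on the unit torus. Every limit is a stationary Gaussian field whose $k$th Fourier coefficient has variance between $c/\beta_k$ and $C/\beta_k$.*

*Proof.* The first assertion is (2.9). Let $X$ be a statistic of variance one involving at most $r$ frequencies. By stationarity, $x\mapsto\operatorname{Cov}(X,(B_jY)_x)$ is a combination of at most $2r$ characters. Its $\ell^2$ norm is at most $C$ by (2.9), so its maximum is at most $C\sqrt{r/n}$. Apply Theorem 2.

The Fourier coefficients of $X_n$ are the $\widehat Y(k)$. Their variances are bounded because $\lambda\ge1$. This gives tightness in the Sobolev space $H^{-s}$ for $s>d/2$, and the preceding bounds describe the limits. ∎

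EXAMPLE 1. Take the total variation acceptor $A(t)=e^{-|t|}$ and a Gaussian weight. Let the graphs be any shape-regular, quasi-uniform triangulations of the unit cube in $\mathbb R^d$, $d\ge2$, with mesh size $\varepsilon$. No periodicity or stationarity of the meshes is required.

The volume bound is immediate, and (4.4) is the Sobolev inequality for piecewise linear functions. Thus every limit of $X_n$ is Gaussian. The limits are non-degenerate, because (4.1) gives $\operatorname{Var}\langle f,Y\rangle\ge c|f|^4/|Bf|^2$.

EXAMPLE 2. Let $J=1$. Take $B_1=l^2\Delta$ in any dimension, or $B_1=l^2\nabla_1\nabla_2$ in dimension two, where $\nabla_i$ is a coordinate difference. Then

$$\beta_k=1+16\pi^4|k|^4\qquad\text{or}\qquad\beta_k=1+16\pi^4k_1^2k_2^2,$$

respectively. With Gaussian factors these include, up to constants, Examples 2 and 5 of Grenander and Sethuraman (1994).

Projecting onto the image of a single site shows that $P_{ee}$ is bounded below on the filter coordinates. Theorem 6 therefore applies to all the pairs $A,Q$ listed at the beginning of this section, although the second filter is not elliptic.

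EXAMPLE 3. Let $H$ be the diagonal of $\mathbb R^M$, which represents $M$ parallel segments, and let $V_e=V$. Then $X=M^{-1/2}\sum Z_e$ has density proportional to $\exp\{-MV(x/\sqrt M)\}$, and $\delta(X)=\operatorname{sd}(X)/\sqrt M$.

If $V(t)=|t|$, then $\delta(X)\to0$ but $X$ has a Laplace law. If $V$ satisfies (a) and equals $t^4$ near zero, then $\delta(X)\to0$ but $M^{-1/4}X$ has limiting density proportional to $e^{-x^4}$. Thus neither the bound on $P_{ee}$ in (b) nor condition (2.1) can be omitted from Theorem 2.

## 5. Remarks

Evenness and (2.1) were needed only for (2.8) and for case (c) of Lemma 2. If every $V_e(t)-t^2/(2K)$ is convex, then (2.8) is the inequality of Brascamp and Lieb (1976). For such potentials of types (a) and (b), Theorems 1–3 therefore hold for centered statistics without any symmetry. This includes non-zero boundary values. It also includes posterior distributions given linear observations with Gaussian noise, since each observation adds one coordinate to $Z$.

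Barthe and Klartag (2020) proved inequalities like (2.8) for even log-concave perturbations of products of Gaussian mixtures. For the densities $\exp(-|t|^p)$, $1\le p<2$, their constant is a power of the logarithm of the dimension. Our use of mixtures for odd functions follows them, and the passage from odd to even functions goes back to Klartag (2009). A related decomposition of monotone potentials appears in Sellke (2024). The weight in Lemma 1 is what removes the logarithm, without appeal to any general result on the Kannan–Lovász–Simonovits problem.

Several questions remain. We have not identified the limiting covariances. On irregular meshes they depend on the local arrangement of the sites and need not converge, even for Gaussian $A$. We do not claim that the rate $\omega$ is sharp. For flat-topped acceptors, such as the rectangular window, a theorem of this kind would have to use further properties of the graph, as Example 3 suggests.
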